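# Local Consistency of Precision Recall Cover: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Precision Recall Cover assesses a generative model by testing whether the nearest neighbor balls of one sample contain enough points of another. Its main guarantee, due to Cheema and Urner (2023), is local consistency: with high probability, every such ball passes the test if the ratio of its two true masses is large enough. The known proof uses uniform relative deviation bounds from VC theory. We give a self-contained proof consisting of one application of Markov's inequality and one union bound. It weighs the two sample counts against each other, so that the unknown masses cancel and never have to be estimated. The resulting theorem is also stronger. It does not depend on the dimension, needs no densities, and has a sample size requirement that is optimal up to a constant factor.

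## 1 INTRODUCTION

Generative models are often accessible only through their samples, and are then evaluated by comparing these samples with real data. The *Precision Recall Cover* (PRC) of Cheema and Urner (2023) makes this comparison locally. A generated point counts as covered if its $k'$-nearest neighbor ball in the generated sample contains at least $k$ real points. The score is the fraction of covered points.

The main theorem of that work, local consistency (their Theorem 4), ties this test to the true distribution $P$ and the generated distribution $Q$. Given enough real points, every nearest neighbor ball $B$ with $P(B)/Q(B)>\omega$ passes the test with high probability. This justifies using PRC as a diagnostic tool, and their support consistency theorem is derived from it.

The difficulty is that the balls depend on the data and their masses are unknown. We use two observations. First, each ball is determined by two sample points, and becomes a fixed set once we condition on them. Second, the hypothesis concerns only the ratio of the masses, and this ratio alone controls a suitable joint moment of the two counts.

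### 1.1 Related Work

The proof of Cheema and Urner (2023) adapts an argument of Berlind and Urner (2015) for active domain adaptation. It rests on a lemma from Kpotufe (2011) that compares true and empirical masses uniformly over all balls, and hence on VC relative deviation bounds and the VC dimension of balls. The lemma is applied once to bound the $Q$-mass of each ball from below, and again to turn $P$-mass into sample points. A second lemma solves the resulting implicit inequality for the sample size. This is the only proof of the theorem that we know of.

Other analyses of these measures address different questions. Naeem et al. (2020) compute the expected score for $k=1$ and $P=Q$. Fox et al. (2025) relate PRC to divergence estimation. Sykes et al. (2025) place it among the extreme values of precision recall curves, and prove consistency results for estimators of such curves.

VC theory can often be avoided in nearest neighbor analysis. Chaudhuri and Dasgupta (2014) fix a center, introduce a radius of prescribed probability mass, and compare it with the nearest neighbor radius by a Chernoff bound. That technique could be adapted to the present problem, and would also remove the dimension. It would, however, keep both stages of the original proof, with a mass threshold and a separate tail bound for each sample. Our proof needs no auxiliary radius or mass threshold, and quotes no tail bound. Its entire computation is about as long as the derivation of one Chernoff bound.

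The tools themselves are classical. Conditioning on the few points that define a set is the basic step in sample compression (Littlestone and Warmuth, 1986) and in geometric random sampling (Clarkson and Shor, 1989). Applying Markov's inequality to an exponential weight is the method of Bernstein and of Chernoff (1952). Our contribution is to use a single weight for both samples, which removes the need to estimate the mass of any ball.

### 1.2 Overview and Summary of Contributions

Section 2 recalls the definitions. Section 3 states our main result (Theorem 2), which contains the local consistency theorem of Cheema and Urner (Corollary 3).

The printed statement of their theorem omits a factor $m$, the size of the generated sample. Their proof uses this factor, and they include it when they later apply the theorem. We prove the statement with the factor restored, and show that it is false without it (Observation 4).

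We also give short arguments for the companion results on identical distributions and support consistency. The proofs are in the appendix, with the main proof in Section A.2.1. None of them relies on the papers above.

## 2 PRECISION RECALL COVER

### 2.1 Setup and Definitions

Let $P$ and $Q$ be distributions over $X\subseteq\mathbb{R}^d$, and let $\hat P=(x_1,\dots,x_n)\sim P^n$ and $\hat Q=(y_1,\dots,y_m)\sim Q^m$ be independent samples, with $n,m\ge1$. Densities are assumed only where stated. Balls are closed, and sample points are counted with multiplicity. The support $\mathrm{supp}(P)$ consists of the points around which every ball of positive radius has positive $P$-mass.

Throughout, $1\le k\le k'\le m$ are integers and $C=k'/k\ge 1$. We write

$$B_i=B_{\hat Q}(y_i,k'/m)$$

for the smallest ball centered at $y_i$ that contains at least $k'$ points of $\hat Q$, counting $y_i$ itself. The main proof is unchanged if the center is not counted.

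### 2.2 Empirical PRC

**Definition 1** (Cheema and Urner, 2023)**.** *The point $y_i$ is* covered *if $B_i$ contains at least $k$ points of $\hat P$. The* precision coverage *$\mathrm{PC}_{k,k'}(\hat P,\hat Q)$ is the fraction of the points $y_1,\dots,y_m$ that are covered.*

Exchanging the two samples gives recall coverage, so it suffices to treat precision.

## 3 ANALYSIS

### 3.1 Identical Distributions

We begin with the special case of a perfect generative model, which should receive a perfect score.

**Theorem 1.** *Let $P=Q$ and $0<\delta<1$. If $k\ge5\ln(4m^2/\delta)$ and $C\ge 3m/n$, then $\mathrm{PC}_{k,k'}(\hat P,\hat Q)=1$ with probability at least $1-\delta$.*

For $n=m$, this allows the ratio $C=3$ that Cheema and Urner use in their experiments (there with smaller $k$). The proof of their Theorem 3 takes $C\ge9$.

### 3.2 Local Consistency

Our main result holds for arbitrary pairs of distributions.

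**Theorem 2.** *Let $0<\delta<1$, $\omega>0$ and $k'=Ck$ with $C\ge1$. Suppose that*

$$k\ge5\ln\frac{4m^2}{\delta}\qquad\text{and}\qquad n\ge\frac{3m}{C\omega}.\tag{1}$$

*Then, with probability at least $1-\delta$, every point $y_i$ with $P(B_i)\ge\omega\,Q(B_i)$ is covered.*

The proof gives each ball a weight that is halved by every real point inside it and multiplied by $1+\frac{3}{2C}$ by every generated point inside it, apart from the two that define the ball. The mass ratio makes the expected weight at most $1$, whereas a ball that fails the test has weight exponential in $k$.

The original theorem has stronger hypotheses and a weaker conclusion, so it follows.

**Corollary 3** (Cheema and Urner, 2023, Theorem 4)**.** *Let $\delta>0$, $\omega>0$ and $k'=Ck$ with $C>1$. Suppose that $k>9\big((d+1)\ln(2m)+\ln(8/\delta)\big)$ and*

$$n\ge\frac{72\,m\ln(8/\delta)}{C\omega}\,\ln\frac{9m}{C\omega}.\tag{2}$$

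*Then, with probability at least $1-2\delta$, every point $y_i$ with $P(B_i)/Q(B_i)>\omega$ is covered.*

Condition (2) is the form in which Cheema and Urner quote the theorem in their Appendix A.2.2. The display in their Section 3.2 lacks the leading $m$. The first step of their proof, their inequality (5), is $n\ge9m/(C\omega)$. This step requires the missing factor, and it already implies our condition on $n$. Theorem 2 therefore covers every case to which their argument applies.

The next observation shows that the factor is necessary.

**Observation 4.** *Let $0<\omega\le1/2$ and $k'=Ck\ge2$. In every dimension there are distributions $P$ and $Q$ with continuous densities such that $P(B_1)/Q(B_1)>\omega$ almost surely, while*

$$\mathbb{P}[y_1\text{ is covered}]\le\frac{2C\omega n}{m}.$$

Thus success probability $1/2$ requires $n\ge m/(4C\omega)$, and for $\omega\le1/2$ the bound on $n$ in (1) is optimal up to a constant factor.

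To see that the misprinted statement fails, fix $d$ and take $\omega=1/2$, $C=2$ and $\delta=1/4$. That statement allows both $k$ and $n$ to be of order $\ln m$, and promises success probability at least $1/2$. By Observation 4, the success probability tends to $0$ as $m\to\infty$.

### 3.3 Support Consistency

Generated points in the support of $P$ are eventually covered. The following contains Theorem 5 of Cheema and Urner, and its proof does not need local consistency.

**Theorem 5.** *Fix $P$, $Q$, $m$, $k$ and $k'\ge2$, where $Q$ has a density. For every $\delta>0$ there is an $N$ such that, for all $n>N$, with probability at least $1-\delta$ every point of $\hat Q$ in $\mathrm{supp}(P)$ is covered.*

## 4 CONCLUDING REMARKS

Local consistency of PRC reduces to comparing two independent binomial counts. The only geometric fact involved is that a ball is determined by its center and one point at distance equal to its radius. Theorem 2 and its proof therefore hold unchanged in any separable metric space, including for distributions with atoms. In particular, the guarantee does not deteriorate in the high dimensional feature spaces where PRC is computed in practice.

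## A Proofs of Results

### A.1 Preliminaries

Besides Markov's inequality and the union bound, the main proof uses three elementary facts:

- $1+t\le e^t$ for all real $t$.
- $(1+t)^C\ge1+Ct$ for $t\ge0$ and real $C\ge1$ (Bernoulli's inequality).
- $\mathbb{E}[a^S]=(1+(a-1)p)^n$ for $S\sim\mathrm{Bin}(n,p)$, by multiplying over the $n$ independent trials.

### A.2 Proofs

#### A.2.1 Proof of Theorem 2

For $i\ne j$, let $B_{ij}$ be the ball with center $y_i$ and radius $\|y_i-y_j\|$. Call the pair $(i,j)$ *bad* if $P(B_{ij})\ge\omega Q(B_{ij})$ and $B_{ij}$ contains at least $Ck$ points of $\hat Q$ but fewer than $k$ points of $\hat P$. By (1) we have $k'\ge k\ge2$, so each $B_i$ equals some $B_{ij}$. The conclusion can therefore fail only if some pair is bad. By the union bound, it suffices to show that each pair is bad with probability at most $\delta/m^2$.

Condition on $y_i$ and $y_j$. This fixes the ball and its masses $p=P(B_{ij})$ and $q=Q(B_{ij})$. If $p<\omega q$, the pair is not bad. Otherwise $np\ge3mq/C$ by (1). Let $S$ count the points of $\hat P$ in the ball, and let $T$ count those of the other $m-2$ points of $\hat Q$ that lie in it. Then $S\sim\mathrm{Bin}(n,p)$ and $T\sim\mathrm{Bin}(m-2,q)$ are independent, so the weight $Z=2^{-S}\left(1+\frac3{2C}\right)^T$ satisfies

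$$\mathbb{E}[Z]=\Big(1-\frac p2\Big)^{n}\Big(1+\frac{3q}{2C}\Big)^{m-2}\le\exp\Big(-\frac{np}{2}+\frac{3mq}{2C}\Big)\le1.$$

If the pair is bad, then $S\le k-1$ and $T\ge Ck-2\ge C(k-2)$. Using $\left(1+\frac3{2C}\right)^C\ge\frac52$, then $\left(\frac54\right)^5>e$, and then (1), we get

$$Z\ge2^{1-k}\Big(\frac52\Big)^{k-2}=\frac8{25}\Big(\frac54\Big)^{k}\ge\frac{e^{k/5}}4\ge\frac{m^2}{\delta}.$$

By Markov's inequality, this has probability at most $\delta/m^2$, whatever the values of $y_i$ and $y_j$. ∎

#### A.2.2 Proofs of Theorem 1 and Corollary 3

Theorem 1 is Theorem 2 with $P=Q$ and $\omega=1$.

For Corollary 3 we may assume $\delta<1$, and it suffices to check (1). Since $d\ge1$, the hypothesis on $k$ gives $k>9\ln(4m^2/\delta)$. Put $u=m/(C\omega)$. If $3u\le1$, then $n\ge1\ge3u$. Otherwise both $\ln(9u)$ and $\ln(8/\delta)$ exceed $1$, and (2) gives $n\ge72u\ge 3u$. ∎

#### A.2.3 Proof of Observation 4

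Let $Q$ have a continuous density supported in the unit ball. Let $R$ be a translate of $Q$ by a vector of length $5$, and put $P=2\omega Q+(1-2\omega)R$. Almost surely, $B_1$ has its center in $\mathrm{supp}(Q)$ and its radius in $(0,2]$. Hence $Q(B_1)>0$ and $R(B_1)=0$, which gives $P(B_1)/Q(B_1)=2\omega$.

Draw an independent point $y\sim Q$. Ties in distance have probability zero, so $y$ falls in $B_1$ exactly when it is among the $k'-1$ points closest to $y_1$ out of $y,y_2,\dots,y_m$. By symmetry, $\mathbb{E}[Q(B_1)]=(k'-1)/m$. The expected number of points of $\hat P$ in $B_1$ is therefore at most $2\omega nk'/m$. Markov's inequality at level $k$ gives the claim. ∎

#### A.2.4 Proof of Theorem 5

View $\hat P$ as the first $n$ terms of an infinite i.i.d. sequence that is independent of $\hat Q$. Almost surely the $y_i$ are distinct, and since $k'\ge2$, every $B_i$ then has positive radius. If $y_i\in\mathrm{supp}(P)$, it follows that $P(B_i)>0$, so almost surely $B_i$ contains infinitely many terms of the sequence.

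Let $E_n$ be the event that the first $n$ terms cover every $y_i\in\mathrm{supp}(P)$. These events increase with $n$. As there are only $m$ balls, their union has probability $1$. Hence $\mathbb{P}[E_n]\to1$. ∎
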